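# The Limits of Decentralized Scheduling in Multi-Hop Networks with End-to-End Deadlines: Hard Link Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kumar showed that, under average capacity constraints, the timely-throughput of a multi-hop network is maximized by a distributed policy computed from a small linear program. When capacities of order $N$ must be respected in every slot, truncating their policy loses a fraction $O(1/\sqrt N)$.

We prove that, over general directed networks, the exponent $1/2$ is the limit of efficient computation. For every $\delta>0$, estimating the optimal distributed timely-throughput within relative error $N^{-1/2-\delta}$ is NEXP-hard, where $N$ is the least capacity of the input network. Unconditionally, no polynomial-time algorithm does so.

We also consider families in which $N$ identical groups of source nodes share a fixed core with capacities proportional to $N$. For these it is undecidable whether decentralization costs nothing or $\Theta(\sqrt N)$ packets per slot. Both results persist when the whole network history is broadcast without delay, provided that the broadcast fails in each slot with a fixed positive probability.

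Finally, allowing free control messages along the links, we characterize the rate regions that distributed policies can offer to $d$ flows after rational guarantees are given to the others. The nonempty subsets of $[0,1]^d$ that occur are exactly the compact, convex, down-closed, effectively closed sets. All our constructions use acyclic networks with deadlines of at most six slots.

**Index Terms.** Communication networks, timely-throughput, decentralized control, computational complexity, undecidability.

## I. Introduction

The throughput region of a network without deadlines has long been understood [2], as has the timely-throughput region of a single access point [3]. Singh and Kumar [1] obtained a comparable theory for multi-hop networks with deadlines and average constraints. There a node needs no knowledge of the rest of the network, since fixed prices let every packet optimize its own journey.

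When capacities must hold in every slot, remote congestion matters, and news of it may arrive too late to be used. For this case [1] gives an approximation with relative loss $O(1/\sqrt N)$. Three questions remain. Can an efficient method come closer to the best distributed policy? For which networks is instantaneous state information worth having? What replaces the polytope of achievable rates?

One might expect large capacities to make these questions easy. Suppose that $N$ groups of sources share the same links, and that each group faces a coordination problem it cannot solve. One group's excess on a link may be offset by another's shortfall. Only the sum must fit, so the difficulty could average out.

We show how to prevent this. We make the constraints on a group such that any failure to coordinate causes its load to *fluctuate*. Groups that cannot observe one another can cancel their means but not their variances, so a loss of order $\sqrt N$ results. If the groups can coordinate internally, there is no loss. The term discarded by truncation can therefore encode a general decentralized decision problem.

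Section II describes the results and Section III reviews earlier work. Sections IV and V give the model and the truncation bound. Sections VI–VIII develop the reduction. Sections IX, X and XI apply it to approximation, undecidability and rate regions. Section XII gives an example, and Section XIII concludes.

## II. Problem Considered and Main Results

We consider joint routing and scheduling when each link carries a bounded number of packets per slot. Nodes have unlimited memory, common randomness, and free control messages on their outgoing links. In each slot, with probability $1-q$, they are also told the entire network history. Thus $q=1$ is distributed control and $q=0$ is centralized control. Write $W_q$ for the optimal total timely-throughput and $N$ for the least capacity.

- *Approximation.* For bounded deadlines, the linear program of [1] determines $W_q$ within relative error $O(N^{-1/2})$. For any fixed $q>0$ and $\delta>0$, relative error $N^{-1/2-\delta}$ is NEXP-hard (Theorem 2).
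- *Value of state information.* From a Turing machine we construct networks $G_1,G_2,\ldots$ in which $N$ groups of sources share a core. If the machine runs forever, distributed control is optimal for every $N$. If it halts, then $W_0-W_q=\Theta(\sqrt N)$ for every fixed $q>0$ (Theorem 3).
- *Rate regions.* For $q=1$, we determine which sets arise as the rates available to some flows when the others have rational guarantees (Theorem 4). Admission control is undecidable even for one fixed network.

These are worst-case results, and their scaling differs from that of [1]. There the graph is fixed and the sources become busier. Here the number of source nodes grows with $N$, and we make no hardness claim about the fixed-graph limit. Our networks have deterministic arrivals and contain both reliable and unreliable links.

## III. Previous Works

The theory of [1] has been extended to interference [5] and to Markov environments [6]. For hard capacities, Tsanikidis and Ghaderi [4] obtain a $(1-\epsilon)$-approximation when $N=\Omega(\epsilon^{-2}\log(L/\epsilon))$, where $L$ is the route length. This again has exponent $1/2$. For centralized restless bandits and weakly coupled Markov decision processes, better rates are available under regularity assumptions [7], [8].

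Integral multicommodity flow is NP-complete [9], and optimal control of closed queueing networks is EXP-complete [10]. General finite-horizon decentralized Markov decision processes are NEXP-hard to solve [11] and to approximate [12]. These results give no lower bound in terms of link capacity. Our source of hardness is the theorem MIP $=$ NEXP [13], in a form due to Ben-Sasson and Viola [14]. Representing truth values by routes follows [9], and copying variables along chains adapts a device of [23].

Undecidability of games between differently informed players goes back to Peterson and Reif [15] and Pnueli and Rosner [16]. Testing a tiling by sending two players to neighboring cells is also known [11], [17], and our tiling game is a variant of it. Other undecidability results concern ergodic blind control [18], stability of a given queueing policy [19], network coding [20], and Gaussian network capacity [21]. Theorem 4 is modeled on Hochman and Meyerovitch's characterization of the entropies of tiling systems by computability [22].

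The new ingredient here is a realization of such games by packet contention alone, in a form that survives the aggregation of $N$ groups.

## IV. The System Model

A network is a finite directed graph. Link $\ell$ has a positive integer capacity $C_\ell$ and a rational reliability $p_\ell\in(0,1]$. Flow $f$ has a source, a destination, and a relative deadline $\tau_f\le\Delta$. At the start of each slot it receives one packet with a given rational probability, independently of everything else. Binomial arrivals are obtained by repeating a flow. The network starts empty.

A packet arriving in slot $t$ may be transmitted in slots $t,\ldots,t+\tau_f-1$. In each slot its current node may hold it, discard it, or send it on any outgoing link. Packets are not duplicated. At most $C_\ell$ packets may be sent on $\ell$ in a slot.

To every slot, packet and link we attach an independent success indicator with mean $p_\ell$. A failed packet remains with the sender, who learns the outcome.

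A node knows the time, a common random seed, and all its own arrivals, receptions and transmission outcomes. In each slot it may send an arbitrary control message on each outgoing link. These messages arrive by the next slot, are never lost, and use no capacity. At the start of each slot, independently with probability $1-q$, a *broadcast* reveals the entire history to every node.

A policy is *silent* if it uses neither control messages nor broadcasts. Our impossibility results allow both, while the distributed policies in our constructions are silent.

If $\delta_f(t)$ counts timely deliveries of flow $f$ in slot $t$, its timely-throughput is
$$r_f=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\delta_f(t).$$
Let $\Lambda_q$ be the set of nonnegative vectors dominated by the timely-throughput vector of some policy, and let $W_q=\sup_{r\in\Lambda_q}\sum_f r_f$. Let $\overline W$ be the centralized optimum when capacities need hold only on average. Then
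$$W_1\le W_q\le W_0\le\overline W .$$

A network is *elementary of scale $N$* if:

- it is acyclic, and all deadlines are at most 6;
- every flow receives one packet in every slot;
- reliabilities belong to $\{1/4,1/2,1\}$;
- capacities belong to $\{N,2N\}$, the least being $N$.

## V. The Truncation Bound

We need the guarantee of [1] in a form that is uniform over networks. A similar bound appears in [4].

**Lemma 1.** If all capacities are at least $N$, a silent policy attains total timely-throughput at least $(1-2\Delta/\sqrt N)\overline W$.

*Proof:* By [1, Secs. IX, X and XIII], $\overline W$ is the value of a linear program and is attained by a randomized rule applied independently to each packet. Under this rule the expected load of $\ell$ in any slot is at most $C_\ell$.

Follow the rule, but when a link is oversubscribed, send a uniformly random set of $C_\ell$ contenders and discard the rest. Condition on one packet's unconstrained trajectory. At any of its transmissions, the number $Y$ of other unconstrained packets on the link is a sum of independent indicators with mean at most $C_\ell$. The packet is discarded there with probability at most
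$$\frac{\mathbb E(Y+1-C_\ell)^+}{C_\ell}\le\frac{\sqrt{C_\ell}+1}{C_\ell}\le\frac2{\sqrt N}.$$
It makes at most $\Delta$ transmissions. ∎

## VI. Coordination Games: Converting Failure into Variance

A *game* $\Gamma$ has finitely many *selectors*, each of which chooses one of finitely many options in every round. Some selectors are *coins*, which choose 0 or 1 fairly and independently. The others are *players*. Each player has a *view*, which is a set of coins.

A *term* is the indicator that a given selector chooses a given option, either in the current round or in the preceding one. In the latter case the term is *delayed*. The game has a list of *conflicts*. Each is a pair of terms of different selectors, at least one of which is a player. A conflict *occurs* when both terms equal 1.

A *strategy* makes each player's choice in round $t$ a function of the coins in its view in rounds $1,\ldots,t$. The game is *winnable* if some strategy avoids all conflicts in all rounds $t\ge2$. It is *centrally winnable* if it becomes winnable when every player has full view, that is, sees all coins.

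For lower bounds we allow foresight. For $n\ge1$, an *$n$-plan* makes each player's choices in rounds $0,\ldots,n$ arbitrary functions of the coins in its view in those rounds. The game has *$n$-defect* $\eta>0$ if, under every $n$-plan, a conflict occurs in rounds $1,\ldots,n$ with probability at least $\eta$.

A *system* has equations in place of conflicts. An equation $\kappa$ consists of two or three terms of different selectors, and requires their sum $S_\kappa(t)$ to equal 1. Winning means satisfying all equations. We associate two systems with $\Gamma$.

- In $\Gamma'$, each conflict $\{X,Y\}$ becomes $X+Y+\mathbf 1\{w=1\}=1$, where $w$ is a new binary player with full view.
- To obtain $\Gamma^*$ from $\Gamma'$, add a coin $\gamma$ to every view. Give each player $v$ of $\Gamma$ a new option *idle*, and add the *guard equation* $\mathbf 1\{v=\text{idle}\}+\mathbf 1\{\gamma=1\}=1$.

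**Lemma 2.**

(a) If $\Gamma$ is winnable, so are $\Gamma'$ and $\Gamma^*$. The same holds for central winnability.

(b) Suppose $\Gamma$ has $n$-defect $\eta$, and $\Gamma^*$ has $m$ equations. Under every $n$-plan for $\Gamma^*$,
$$\sum_{\kappa,t}\operatorname{Var}S_\kappa(t)\ge\frac{\epsilon}{2},\qquad \epsilon:=\frac{\eta\,2^{-n-5}}{m(n+1)} .$$
The sum covers guard equations in rounds $0,\ldots,n$ and the other equations in rounds $1,\ldots,n$.

*Proof:* (a) The original players follow their strategy, except that in $\Gamma^*$ they are idle whenever $\gamma=0$. Idling creates no conflict. Each player $w$ can compute $X$ and $Y$, and chooses $1-X-Y$.

(b) Suppose every variance is below $\epsilon/2$. If $S$ is integer-valued and $S'$ is an independent copy, then
$$\operatorname{Var}S\ge\tfrac12\mathbb P(S\ne S')\ge\tfrac12\bigl(1-\max_k\mathbb P(S=k)\bigr).$$
So each $S_\kappa(t)$ has a typical value, taken with probability greater than $1-\epsilon$. Note that $\epsilon\le1/128$.

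A guard sum is at most 1 when $\gamma=0$ and at least 1 when $\gamma=1$. Its typical value is therefore 1.

Now consider a conflict $\{X,Y\}$ in round $t$. With probability at least $1/8$, we have $\gamma=0$ in rounds $t-1$ and $t$, and the term belonging to a coin, if there is one, equals 0. On this event $X=Y=0$ unless one of at most two guard equations fails. Hence $\mathbb P(X=Y=0)>1/8-2\epsilon>\epsilon$. The typical value of the corresponding sum is thus at most 1, so $\mathbb P(X=Y=1)<\epsilon$.

It follows that a guard fails or a conflict occurs with probability below $m(n+1)\epsilon$. Conditional on $\gamma=1$ in all $n+1$ rounds, this probability is below $\eta/16$. Fix these values of $\gamma$ and replace idle choices by arbitrary options. We obtain an $n$-plan for $\Gamma$ with conflict probability below $\eta$, a contradiction. ∎

## VII. Synthesizing a Network from a System of Equations

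Given a system $\Sigma$, we construct a network $G_N(\Sigma)$ consisting of one *core* and $N$ identical *groups*.

### A. The construction

For an option $j$ of a selector $v$, let $k=k(v,j)$ be one more than its number of occurrences in the equations. Introduce binary *copies* $(v,j,1),\ldots,(v,j,k)$. Assign one to each occurrence, leaving the last as a spare.

The core contains special links, called *gates*, with pairwise disjoint end nodes.

- The *chain gates* are $g(v,j,0),\ldots,g(v,j,k)$. For a fixed $v$, the last gates $g(v,j,k(v,j))$ of all its options are one and the same link.
- Each equation $\kappa$ has two *equation gates* $g_\kappa^0$ and $g_\kappa^1$.

Each group has the following flows, with one arrival per slot.

1. *A flow for each player $v$*, with deadline 3. Its route $j$ consists of a link from the source to $g(v,j,0)$, that gate, and a link to the destination.
2. *A flow for each copy $(v,j,i)$.* Its route $a\in\{0,1\}$ begins with a link from the source to $g(v,j,i-1+a)$ and crosses that gate. A spare then takes one link to its destination, with deadline 3. A copy assigned to $\kappa$ instead takes a path to $g^a_\kappa$, crosses it, and takes one link to its destination. The connecting path has one link, or two if the term is delayed. The deadline is 5 or 6 accordingly.
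3. *A flow for each coin $c$*, with source $x_c$ and deadline 6. There is a *toss link* $(x_c,y_c)$ of reliability $1/2$. Paths of three links lead from $y_c$ to $g(c,1,0)$ and from $x_c$ to $g(c,0,0)$. One link leads from each of these gates to the destination. The link following $g(c,0,0)$ has reliability $1/4$.
4. *Signal flows*, with deadline 2. There is one from $y_c$ to the source of each player whose view contains $c$, and one from $y_c$ to the source of each copy. Each has two paths of two links, with their own intermediate nodes.

The gates and everything downstream of them form the core and are shared by the groups. Everything else is private to a group. Nodes not identified above are distinct. Gate $g_\kappa^0$ has capacity $(|\kappa|-1)N$, and all other links have capacity $N$. Unspecified reliabilities are 1.

This network is elementary of scale $N$, and its size is polynomial in $N$ and the size of $\Sigma$. Put
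$$U=\tfrac58\,(\text{number of coin flows})+(\text{number of other flows}).$$

### B. Choices and spoiled packets

*Round $t$* consists of the coin packets arriving in slot $t$ and the player and copy packets arriving in slot $t+3$. They are *due* at their chain gates in slot $t+4$. An assigned copy is due at its equation gate in slot $t+6$, or in slot $t+7$ if delayed. Thus all copies representing $S_\kappa(t)$ are due at the gates of $\kappa$ together.

Under an arbitrary policy, define the *choice* of each of these packets as follows. For a coin packet it is the success indicator on the toss link in slot $t$, whether or not the packet is sent there. For a player or copy packet it is the index of the route on which the packet leaves in its arrival slot. If it does not leave then, its choice is the highest index.

A packet is *spoiled* if it fails to cross a gate corresponding to its choice when due. Let $Z(t)$ count the spoiled packets of round $t$.

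**Lemma 3.** We have $\overline W\le U$. Moreover, every policy satisfies
$$\sum_f r_f\le U-\frac3{16}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E Z(t).$$

*Proof:* No path leads from the head of a gate to a chain gate. So a player packet has only its listed routes.

If a copy packet leaves its chain gate along another flow's route, it reaches a wrong destination or a gate of a different equation. The equation is different because copies sharing a chain gate have the same selector. In either case it cannot be delivered.

The listed routes have no spare time. Hence spoiled player and copy packets are lost.

A coin packet can be delivered only through $g(c,0,0)$ or $g(c,1,0)$. Every path from $y_c$ to either gate has three links, including those that use signal paths. There are three cases.

- If the packet is not sent on the toss link on arrival, it can use only route 0. It has at most two attempts on the last link, so it succeeds with probability at most $7/16=5/8-3/16$.
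- If it is sent and the toss succeeds, it is delivered with probability at most 1 when unspoiled, and at most $1/4$ when spoiled.
- If it is sent and the toss fails, these bounds are $1/4$ and 0.

Its delivery probability is therefore at most $5/8-(3/16)\mathbb P(\text{spoiled})$. Summing over packets proves the inequality. Capacities were not used, so also $\overline W\le U$. ∎

**Lemma 4.** Let $S^\rho_\kappa(t)$ be computed from the choices of the selectors in group $\rho$. Under hard capacities, for $t\ge2$,
$$\Bigl|\sum_{\rho=1}^N S^\rho_\kappa(t)-N\Bigr|\le2\bigl(Z(t-1)+Z(t)\bigr).$$

*Proof:* Fix a selector $v$ and a round. Let $L_{j,0}$ count the groups in which $v$ chooses $j$, and let $L_{j,i}$ count those in which copy $(v,j,i)$ chooses 1.

For $i<k(v,j)$, the number of packets due at $g(v,j,i)$ exceeds its capacity by $L_{j,i}-L_{j,i+1}$. At the common last gate the excess is $\sum_jL_{j,k(v,j)}-N$. These signed excesses sum to zero.

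Their positive parts sum to at most $Z_v$, the number of spoiled packets of $v$ and its copies in that round. Any partial sum of the excesses thus has absolute value at most $Z_v$. In particular,
$$|L_{j,0}-L_{j,i}|\le Z_v. \tag{1}$$

If $Y$ packets are due at $g^1_\kappa$ in slot $t+6$, then $|\kappa|N-Y$ are due at $g^0_\kappa$. One of the two gates is oversubscribed by $|Y-N|$, so $|Y-N|\le Z(t-1)+Z(t)$. The terms of $\kappa$ have different selectors, so (1) gives the same bound for $|Y-\sum_\rho S^\rho_\kappa(t)|$. ∎

## VIII. Zero Loss versus Square-Root Loss

**Theorem 1.** Let $N\ge1$.

(a) If a system $\Sigma$ is winnable, a silent policy in $G_N(\Sigma)$ gives every coin flow timely-throughput $5/8$ and every other flow timely-throughput 1. Thus $W_1=\overline W=U$. If $\Sigma$ is centrally winnable, then $W_0=\overline W=U$.

(b) If a game $\Gamma$ has $n$-defect $\eta$, and $\Gamma^*$ has $m$ equations, then in $G_N(\Gamma^*)$,
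$$U-W_q\ \ge\ \frac{q^{n+3}\,\eta}{2^{n+13}\,m^2(n+2)^3}\,\sqrt N .$$

*Proof:* (a) Send each coin packet on its toss link, and then on the route corresponding to the outcome. Node $y_c$ sees the outcome of round $t$ and conveys it by the paths on which it sends the signal packets arriving in slot $t+1$.

By slot $t+3$, each player's source can therefore evaluate the winning strategy for round $t$. Each copy's source knows all coins of its group, and copy $(v,j,i)$ chooses 1 exactly when $v$ chooses $j$. Discard the finitely many player and copy packets preceding round 2.

In any slot, each group places at most $|\kappa|-1$ packets on $g^0_\kappa$ and at most one on every other link. All capacities are respected and the stated rates follow. For $q=0$, the broadcast gives every player full view.

(b) Fix a policy and $s\ge2$. Let $\mathcal F_s$ be generated by the seed, the times of all broadcasts, and all success indicators except the coin choices of rounds $s,\ldots,s+n$. With probability $q^{n+3}$ there is no broadcast in slots $s+1,\ldots,s+n+3$. Condition on $\mathcal F_s$, and suppose that this event holds.

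The only nodes with a path to a player's source are the nodes $x_c,y_c$ of coins in its view, and the intermediate nodes of its signal paths. All lie in its own group. Its choices in these rounds are therefore functions of the coins in its view. Each group thus follows an $n$-plan, and the selectors of different groups are conditionally independent.

By Lemma 2(b), some pair $(\kappa,t)$ has a total $S=\sum_\rho S^\rho_\kappa(t)$ with variance
$$\sigma^2\ge\theta N,\qquad \theta:=\frac{\eta\,2^{-n-6}}{m^2(n+1)^2}\le1 .$$
The variable $X=S-\mathbb ES$ is a sum of independent centered variables bounded by 3, so $\mathbb EX^4\le3\sigma^4+9\sigma^2$. Hölder's inequality gives $\mathbb E|X|\ge\sigma^3/(\mathbb EX^4)^{1/2}$. Consequently
$$\mathbb E|S-N|\ge\tfrac12\mathbb E|X|\ge\frac{\sigma^2}{2\sqrt{3\sigma^2+9}}\ge\frac{\theta\sqrt N}{7}.$$
Apply Lemma 4 and remove the conditioning:
$$\sum_{t=s-1}^{s+n}\mathbb EZ(t)\ge\frac{q^{n+3}\theta\sqrt N}{14}.$$
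Average over $s$ and apply Lemma 3, using $3/224\ge2^{-7}$. ∎

## IX. Optimality of the Exponent One Half

We use the following consequence of Ben-Sasson and Viola [14, Theorem 1.1]. For every language $\mathcal L\in\mathrm{NEXP}$, a polynomial-time algorithm maps an input $x$ to a Boolean formula $D$ and maps $Q_1,\ldots,Q_h:\{0,1\}^\nu\to\{0,1\}^\nu$ with these properties.

- Each output bit of each $Q_a$ is a constant, an input bit, or its negation.
- If $x\in\mathcal L$, some $\pi:\{0,1\}^\nu\to\{0,1\}$ satisfies $D(\pi(Q_1z),\ldots,\pi(Q_hz))=1$ for all $z$.
- If $x\notin\mathcal L$, every $\pi$ satisfies this for at most half of the $z$.

Separate players will answer the queries. A hybrid argument forces them to use nearly the same $\pi$.

**Lemma 5.** From $x$ one can construct in polynomial time a game that is winnable if $x\in\mathcal L$, and has 1-defect $1/(2+2h^2(4\nu+3))$ otherwise.

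*Proof:* Take the bits of $z$ as coins. The image $E_a$ of $Q_a$ is an affine subspace over $\mathbb F_2$, and $Q_az$ is uniform on it. Renumber so that $|E_1|\le\cdots\le|E_h|$. A binary player $P_a$ sees exactly the coins appearing in $Q_az$. The first test requires these players' answers to satisfy $D$.

Consider $a<b$ with $I=E_a\cap E_b\ne\emptyset$. Choose $k=\dim I$ coordinates that identify $I$ with $\{0,1\}^k$. For $e\in\{a,b\}$, let $u^e$ consist of these coordinates of $Q_ez$. Since $u^e$ takes all $2^k$ values, its entries are distinct coins, possibly negated.

Introduce new coins $w_1,\ldots,w_k$. For $0\le i\le k$, introduce a binary player $H_{e,i}$ who sees exactly the coins in
$$(w_1,\ldots,w_i,u^e_{i+1},\ldots,u^e_k).$$
Add the following tests.

1. If $Q_ez\in I$, then $P_e$ and $H_{e,0}$ agree.
2. If $w_i=u^e_i$, then $H_{e,i-1}$ and $H_{e,i}$ agree.
3. The players $H_{a,k}$ and $H_{b,k}$ agree.

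If $x\in\mathcal L$, all tests pass when every player evaluates $\pi$ at the point it sees.

Suppose $x\notin\mathcal L$. Let the answers be functions $f_a$ on $E_a$ and $\phi_{e,i}$ on $I$, and let $\xi$ be the probability that some test fails. Then:

- $f_e$ and $\phi_{e,0}$ differ at no more than $\xi|E_e|\le\xi|E_b|$ points of $I$;
- $\phi_{e,i-1}$ and $\phi_{e,i}$ differ at no more than $2\xi|I|$ points;
- $\phi_{a,k}$ and $\phi_{b,k}$ differ at no more than $\xi|I|$ points.

So $f_a$ and $f_b$ differ at no more than $(4\nu+3)\xi|E_b|$ points of $I$.

Define $\pi(y)=f_a(y)$ for the least $a$ with $y\in E_a$, and arbitrarily if there is none. All the $P_b$ answer according to $\pi$, except with probability at most $h^2(4\nu+3)\xi$. Therefore $1-\xi-h^2(4\nu+3)\xi\le1/2$, which is the required bound on $\xi$.

It remains to express the tests by conflicts. Write their conjunction as a polynomial-size CNF formula with auxiliary variables. Make each auxiliary variable a binary player with full view. For each clause, add a player with full view whose options are its literals. Each literal conflicts with the choice that falsifies it.

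These players can avoid conflicts exactly when the tests pass. There are no delayed terms, so fixing the coins of round 0 reduces any 1-plan to the case analyzed. ∎

**Theorem 2.** Fix $\delta>0$ and $q\in(0,1]$. Given an elementary network of any scale $N$, it is NEXP-hard to estimate $W_q$ within relative error $N^{-1/2-\delta}$. No polynomial-time algorithm does so. In contrast, $\overline W$ is computable in polynomial time and
$$(1-12/\sqrt N)\,\overline W\le W_q\le\overline W .$$

*Proof:* The last assertion is Lemma 1. Let $\Gamma$ be the game of Lemma 5, and consider $G_N(\Gamma^*)$. By Lemma 2(a) and Theorem 1, there is a polynomial $P=P(|x|)$ such that $U\le NP$ and
$$W_q=U\ \text{ if }x\in\mathcal L,\qquad W_q\le U-\sqrt N/P\ \text{ otherwise}.$$
Choose $N=(3P^2)^{\lceil1/\delta\rceil}$ and put $\zeta=N^{-1/2-\delta}$. The network has polynomial size, and in the second case $W_q\le(1-3\zeta)U$. An estimate with relative error $\zeta$ separates the cases. Finally, $\mathrm P\ne\mathrm{NEXP}$ by the time hierarchy theorem. ∎

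There is also a consequence for storing a policy computed offline. A *circuit policy* repeats a fixed block of slots, clearing all packets and memory after each block. It has one Boolean circuit for each node and slot, whose inputs are that node's observations and common random bits. Its size is the total size of these circuits.

**Corollary 1.** Fix $\delta>0$. If every elementary network has a distributed circuit policy of polynomial size attaining $(1-N^{-1/2-\delta})W_1$, then $\mathrm{NEXP}=\mathrm{MA}$.

*Proof:* In the reduction above, use the policy as a certificate. Simulating polynomially many blocks distinguishes, with bounded error, a throughput of at least $(1-\zeta)U$ from one of at most $(1-3\zeta)U$. ∎

## X. The Value of Network State Information Is Undecidable

### A. Tilings

A *tile system* has a finite set $\Theta$ of tiles, a set $\Theta_0\subseteq\Theta$ of origin tiles, and relations $\mathcal H,\mathcal V\subseteq\Theta^2$. Each tile has a *mark* in $\{0,1\}^d$, and $\mathcal V$-related tiles have equal marks.

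We tile the quadrant $\mathbb Z_+^2$ or a triangle $D_n=\{z\in\mathbb Z_+^2:z_1+z_2\le n\}$. A tiling places an origin tile at 0, and respects $\mathcal H$ from left to right and $\mathcal V$ from bottom to top. Marks are constant along columns. The following encoding is classical [24].

**Lemma 6.** Let $M$ be a Turing machine on a one-sided, initially blank tape with an additional read-only track $b_0,b_1,\ldots\in\{0,1\}^d$. One can construct a tile system such that $b$ is the sequence of column marks of a quadrant tiling if and only if $M$ runs forever on $b$.

*Proof:* Write a configuration as $\vdash c_0c_1\cdots$, where $c_i$ records cell $i$, including the state if the head is there. The next value of $c_i$ is a function $\psi$ of it and its two neighbors. This function preserves the read-only symbol.

A tile is a triple of such symbols, with or without a flag. It contains no halting state, and only its first entry may be $\vdash$. Its mark is the read-only symbol of its middle entry. A flagged tile ends in a blank cell without the head. Origin tiles are flagged, begin with $\vdash$, and have a blank middle cell containing the initial state.

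Horizontal neighbors overlap in two entries and have the same flag. The tile above $\theta$ is unflagged, has middle entry $\psi(\theta)$, and begins with $\vdash$ exactly when $\theta$ does. Row 0 is then an initial configuration, and each row is the successor of the one below. ∎

### B. The tiling game

Players $A$ and $B$ see disjoint pairs of coins. Each pair encodes a uniform *move* in $\{0,e_1,e_2,\text{reset}\}$, where $e_1,e_2$ are the unit vectors. Denote their moves by $a(t),a'(t)$. They choose tiles $\alpha(t),\alpha'(t)$. A third player, with full view, chooses an *offset* $o(t)\in\{-1,0,1\}^2\cup\{\text{off}\}$. The rules are as follows.

- **R1.** If both moves are resets, $o(t)=0$. If neither is a reset and $o(t-1)\ne\text{off}$, then $o(t)=o(t-1)+a'(t)-a(t)$ whenever this lies in $\{-1,0,1\}^2$. In all other cases $o(t)=\text{off}$.
- **R2.** If $a(t)$ is a reset, $\alpha(t)\in\Theta_0$. If $a(t)=0$, then $\alpha(t)=\alpha(t-1)$.
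- **R3.** If $o(t)=0$, then $\alpha(t)=\alpha'(t)$. If $o(t)=e_1$ or $e_2$, then $(\alpha(t),\alpha'(t))$ belongs to $\mathcal H$ or $\mathcal V$, respectively.

A fourth player, with full view, enforces the rules. Its options are the tuples of values for the four coins and $\alpha(t),\alpha'(t),o(t),\alpha(t-1),o(t-1)$ that obey R1–R3. Each option conflicts with every term that contradicts it. Call this game $\Gamma(\Theta)$.

**Lemma 7.**

(a) If the quadrant has a tiling, $\Gamma(\Theta)$ is winnable.

(b) If some origin tile has a right neighbor and an upper neighbor, $\Gamma(\Theta)$ is centrally winnable.

(c) Suppose an $(n+1)$-plan has no conflict in rounds $1,\ldots,n+1$ for any coin values. Then there is a tiling $\vartheta$ of $D_n$ such that
$$\alpha(1+j)=\vartheta\bigl(a(2)+\cdots+a(1+j)\bigr),\qquad0\le j\le n,$$
whenever $A$'s moves are *$j$-clean*, meaning that $a(1)$ is a reset and $a(2),\ldots,a(1+j)$ are not.

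*Proof:* (a) Each of $A,B$ adds up its moves since its last reset, or since the start, and chooses the tile at that position. Starting from $o(0)=0$, the offset is either off or the difference of their positions.

(b) Player $A$ always chooses the given origin tile. Player $B$ computes the offset and chooses a tile satisfying R3.

(c) Let $\alpha_j(\omega)$ and $\alpha'_j(\omega)$ be the two players' choices in round $1+j$ when their own move sequence is $\omega$.

Take two $j$-clean sequences $\omega,\omega'$. Suppose that their partial sums after the reset, through round $1+j$, differ by at most 1 in each coordinate and finally agree. Giving $\omega$ to $A$ and $\omega'$ to $B$ shows that $\alpha_j(\omega)=\alpha'_j(\omega')$.

In particular, $\alpha_j=\alpha'_j$ on $j$-clean sequences. Their common value is unaffected by moves outside rounds $1,\ldots,1+j$, or by exchanging adjacent moves within rounds $2,\ldots,1+j$. It is therefore a function $\vartheta_j$ of the sum, defined on $D_j$.

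By R2, $\vartheta_0(0)\in\Theta_0$, and appending the move 0 shows that $\vartheta_{j+1}$ extends $\vartheta_j$. Put $\vartheta=\vartheta_n$. For $z\in D_{n-1}$, give both players the same $n-1$ moves with sum $z$. Then give $A$ the move 0 and $B$ the move $e_1$ or $e_2$. Rule R3 yields the two adjacency conditions at $z$. ∎

**Theorem 3.** From a Turing machine $M$ one can construct elementary networks $G_N$, $N\ge1$, each of scale $N$ and consisting of $N$ identical groups attached to a fixed core graph. They satisfy $W_0=\overline W=\Theta(N)$, and:

(a) If $M$ runs forever on the blank tape, a silent policy attains $\overline W$ for every $N$.

(b) If $M$ halts, then for every $q\in(0,1]$ there are constants $c,c'>0$, depending on $M$ and $q$, such that
$$c\sqrt N\le W_0-W_q\le c'\sqrt N\qquad\text{for all }N\ge1 .$$
The truncation policy attains this order of loss.

In particular, for every fixed $N$ and $q>0$, it is undecidable whether an elementary network of scale $N$ has $W_q=W_0$.

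*Proof:* We may assume that $M$ runs for at least two steps. Apply Lemma 6 with $d=0$. The origin tile then has both neighbors. Let $G_N=G_N(\Gamma(\Theta)^*)$. Lemmas 7(b) and 2(a) and Theorem 1(a) give $W_0=\overline W=U$. Using Lemma 7(a) in the same way gives (a).

If $M$ halts, the quadrant has no tiling. By König's lemma, some $D_n$ has none. By Lemma 7(c), every $(n+1)$-plan has a conflict for some coin values, so the game has $(n+1)$-defect $16^{-(n+2)}$. Theorem 1(b) gives the lower bound, and Lemma 1 gives the upper bound. ∎

## XI. Characterizing the Distributed Rate Regions

Under average constraints the rate region is a polytope [1]. We now determine its possible sections under hard capacities and distributed control.

Suppose all but $d$ flows are guaranteed a rational rate vector $r$. The *residual region* is
$$\{y\in\mathbb R_+^d:(r,y)\in\Lambda_1\}.$$
A set $K$ is *down-closed* if $0\le y\le x\in K$ implies $y\in K$. It is *effectively closed* if an algorithm lists open rational boxes whose union is its complement.

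**Theorem 4.** A nonempty set $K\subseteq[0,1]^d$ is a residual region of some network if and only if it is compact, convex, down-closed and effectively closed. The network can be taken elementary of scale 1, with every point of $K$ attained by a silent policy.

*Proof of necessity:* Let $\mathcal P_T$ be the convex hull of the vectors of expected deliveries per slot, over the first $T$ slots, of deterministic distributed policies. We may assume that every control message contains its sender's entire history. There are then finitely many such policies, so $\mathcal P_T$ is a computable rational polytope. We claim that a vector $u\ge0$ belongs to $\Lambda_1$ if and only if
$$\text{for every }T\text{ there is }x_T\in\mathcal P_T\text{ with }u\le x_T+(\Delta/T)\mathbf 1. \tag{2}$$

If (2) holds, run the corresponding policies in blocks of lengths $1,2,3,\ldots$, emptying the network between blocks. This attains at least $u$.

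Conversely, any block of $T$ slots under any policy can be imitated from an empty network. Use the seed to sample the preceding history and the future success indicators of the packets then present. Nodes treat these packets as imaginary, and report their successful transmissions by control messages. New packets are treated as in the original block.

At most $\Delta$ deliveries per flow are lost in this imitation. Averaging over blocks and using compactness of $\mathcal P_T$ gives (2).

A residual region is therefore the intersection of a computable sequence of bounded, down-closed rational polyhedra. It has all four properties.

*Proof of sufficiency:* Let $M$ read its track $b$ while enumerating the complement of $K$. It halts when the closed dyadic cube determined by a prefix of $b$ lies inside a listed box. Thus it runs forever exactly when
$$\sum_{i\ge0}2^{-i-1}b_i\in K .$$
Take its tile system $\Theta$. To $\Gamma(\Theta)$ add binary players $\mu_1,\ldots,\mu_d$ with $A$'s view. Each choice of $\mu_k$ conflicts with the tiles of $A$ whose $k$th mark bit differs from it. Call the resulting game $\Gamma$.

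In $G_1(\Gamma')$, guarantee rate $5/8$ to coin flows and rate 1 to all other flows. Add $d$ new flows with deadline 1 and one arrival per slot. The $k$th joins the two ends of the first link of route 0 of $\mu_k$. It can be served in slot $t+3$ only if $\mu_k(t)=1$.

*Every $x\in K$ is attained.* Choose a tiling whose column marks expand $x$ in binary, and use Lemma 7(a) and Theorem 1(a). Serve new flow $k$ whenever $\mu_k=1$. The limiting probability that $A$ is in column $i$ is
$$\sum_{j\ge i}4^{-j-1}\binom ji2^{j-i}=2^{-i-1}. \tag{3}$$
The new flows therefore obtain $x$.

*Nothing else is attained.* Suppose a policy meets the guarantees and gives the new flows at least $y$. Lemmas 3 and 4 still apply to the original flows, so $T^{-1}\sum_{t\le T}\mathbb EZ(t)\to0$.

Fix $h\ge1$. By König's lemma, we can choose $n\ge h$ such that every tiling of $D_n$ agrees on $D_h$ with some quadrant tiling. We also require $(3/4)^{n+1}\le2^{-h}$.

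Condition on all randomness except the coins of rounds $s,\ldots,s+n+1$. Since there are no broadcasts, the choices form an $(n+1)$-plan, as in Theorem 1(b). Call $s$ *good* if this plan has no conflict for any coin values. Otherwise a conflict has conditional probability at least $16^{-(n+2)}$, and by Lemma 4 it spoils a packet in these rounds. Hence
$$\frac1T\sum_{s\le T}\mathbb P(s\text{ is not good})\to0. \tag{4}$$

Write $\mu=(\mu_1,\ldots,\mu_d)$, count round $s$ as round 0 of the plan, and put
$$Y_s=\sum_{j=0}^n\mu(s+1+j)\,\mathbf 1\{A\text{'s moves are }j\text{-clean}\}.$$
If $s$ is good, Lemma 7(c) supplies a tiling of $D_n$, with column marks $b_i$. By (3) and the choice of $n$, the conditional mean of $Y_s$ is at most
$$\sum_{i\le n}2^{-i-1}b_i\le x_s+2^{-h}\mathbf 1\qquad\text{for some }x_s\in K.$$
If $s$ is not good, the conditional mean is at most $\mathbf 1$, and we set $x_s=0\in K$.

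Apart from the first $n+1$ rounds, $\mu(t)$ is counted in some $Y_s$ unless $A$ has no reset in rounds $t-n,\ldots,t$. That event has probability at most $2^{-h}$. Averaging, and using (4) with the convexity and compactness of $K$, gives $y\le x+2^{1-h}\mathbf 1$ for some $x\in K$. Letting $h\to\infty$ and using down-closedness, we obtain $y\in K$. ∎

For instance, a quarter of a disc is a residual region. So is an interval whose end point cannot be computed.

**Corollary 2.** There is one elementary network of scale 1 for which no algorithm decides whether a given rational vector belongs to $\Lambda_1$.

*Proof:* Number the Turing machines $1,2,\ldots$, and let $\beta=1-\sum4^{-i}$, summed over those that halt on the blank tape. Then $K=[0,\beta]$ is effectively closed. A membership test for the network of Theorem 4 would compute $\beta$ to any precision, and so decide the halting problem. ∎

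## XII. An Illustrative Example

The following game shows why the guard equations are needed. Three players choose colors 0 or 1, there are no coins, and equal colors conflict. A conflict occurs in every round, so the game has 1-defect 1.

Nevertheless, $G_N(\Gamma')$ has no loss when $N$ is even. In half of the groups let all three players choose 0, and in the other half let them choose 1. Let every auxiliary player $w$ choose 0, and let the copies follow their selectors. Each equation has sum 2 in half of the groups and sum 0 in the rest. Every gate is filled exactly, and all packets are delivered.

In $G_N(\Gamma^*)$, a player that obeys its guard is idle in a random half of the rounds. A sum that reaches 2 can then no longer be constant, while disobeying a guard makes the guard's own sum fluctuate. By Theorem 1(b), the total timely-throughput falls short of $U$ by $\Omega(\sqrt N)$ for every fixed $q>0$.

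## XIII. Conclusions and Future Work

For general directed networks with hard capacities and bounded deadlines, the linear program of [1] estimates the distributed optimum with the best exponent available in polynomial time. When many groups of sources share a core, it is undecidable whether the remaining $\sqrt N$ loss can be avoided. Under hard capacities, the residual rate regions range over all compact, convex, down-closed, effectively closed sets.

Our reduction uses a growing number of source nodes and some perfectly reliable links. We leave open whether similar results hold for the fixed-graph scaling of [1], or when every link is unreliable. Theorem 3 also uses arbitrarily long outages, so it does not cover a reliable global broadcast with bounded delay.
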